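# On the Spectral Threshold for Gibbs Sampling: Negative Eigenvalues Count Only Logarithmically

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs sampler mixes rapidly on an Ising model whose interaction spectrum has width less than one. This criterion charges both ends of the spectrum equally. In this work, we determine how the two ends actually trade off. Let $\lambda_+$ and $-\lambda_-$ be the extreme eigenvalues of an interaction matrix with zero diagonal. We prove mixing in $O(n\log n)$ steps, for all external fields, whenever $\lambda_+\log(2+\lambda_-)$ is below a universal constant. The condition involves neither the number $n$ of variables, nor the rank, nor the graph. To our knowledge, earlier conditions of this kind allow $\lambda_-$ to be only polynomial in $1/\lambda_+$. The logarithm is optimal: above a larger constant, mixing can take exponential time and approximate sampling is NP-hard. The mixing theorem extends to all product priors on $[-1,1]^n$, and hence to posteriors in Bayesian linear regression with correlated designs.

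## 1 Introduction

Many distributions in machine learning are product measures reweighted by a quadratic form. Examples are Ising models, Boltzmann machines, and regression posteriors with independent priors. Inference in these models often relies on the Gibbs sampler, so one would like a simple criterion for its rapid convergence.

The standard criterion asks that the interaction spectrum fit into an interval of length less than one. For positive eigenvalues this is sharp, since one large eigenvalue can create two separate modes. Negative eigenvalues are different. They contribute a convex energy, as a Gaussian likelihood does, and they are harmless if the prior is log-concave. For discrete priors they can nevertheless encode NP-hard problems. How large they may be, as the number of variables grows, has remained open.

In this work, we answer this question up to a universal constant. Write the convex energy as $\frac12x^TPx$, where $P$ has diagonal entries at most $\lambda$ and norm at most $L$. We show that the governing quantity is
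$$\lambda\log(2+L).$$

Our first result proves optimal mixing when this quantity is small (Theorem 11). The proof splits the variables into about $L/\lambda$ weak blocks and views the convex energy as a likelihood with Gaussian noise. Increasing the number of blocks by a fixed percentage worsens a certain response bound by a constant. Adding noise of variance $O(\lambda)$ repairs the loss. After $O(\log(2+L/\lambda))$ rounds all blocks are present.

Our second result shows that this logarithm cannot be avoided (Theorem 13). For every fixed $\lambda$, sampling is already hard at some $L\le e^{C/\lambda}$.

Sec. 2 collects the background and related work. Sec. 3 develops both results and compares them with known criteria. Sec. 4 concludes. The proofs are in Appendices A–D.

## 2 Background

This section fixes the notation and the cited facts (Sec. 2.1), specifies the models (Sec. 2.2), introduces a decomposition tool (Sec. 2.3), and reviews the literature (Sec. 2.4).

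### 2.1 Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive universal constants that may change between occurrences. For bounded $f\ge0$, let $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. In proofs, we may assume by approximation that such $f$ are bounded away from zero. We use four known facts.

**(F1)** We have $\operatorname{Ent}f=\mathbb E\operatorname{Ent}(f\mid\mathcal G)+\operatorname{Ent}\mathbb E[f\mid\mathcal G]$, so the first term decreases as $\mathcal G$ grows. For independent variables, $\operatorname{Ent}f\le\sum_i\mathbb E\operatorname{Ent}(f\mid x_{-i})$. The same statements hold for the variance.

**(F2)** If a density $p$ satisfies $-\nabla^2\log p\succeq\alpha I$ with $\alpha>0$, then
$$\operatorname{Var}g\le\alpha^{-1}\mathbb E|\nabla g|^2,\qquad \operatorname{Ent}g\le(2\alpha)^{-1}\mathbb E[|\nabla g|^2/g],$$
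and $\Lambda$-Lipschitz functions are sub-Gaussian with variance proxy $\Lambda^2/\alpha$ (Bakry et al., 2014). In particular, suppose that $\mathbb EJ=1$ and that $\log J$ is $\Lambda$-Lipschitz with $\Lambda^2\le\alpha/2$. Then $\operatorname{Var}J\le\Lambda^2\alpha^{-1}(1+\operatorname{Var}J)$, and so
$$\operatorname{Var}J\le2\Lambda^2/\alpha.\tag{1}$$

**(F3)** Vectors with $|u_i|^2\le s$ and $\sum_iu_iu_i^T\preceq\Lambda I$ can be partitioned into any number $r$ of sets $B$ such that $\|\sum_{i\in B}u_iu_i^T\|\le(\sqrt{\Lambda/r}+\sqrt s)^2$. This is Corollary 1.5 of Marcus et al. (2015b), applied after adding short vectors to make the sum equal to $\Lambda I$.

**(F4)** There is $\gamma\in(0,1)$ with two properties. In 3-regular graphs on $m$ vertices, finding a cut within $\gamma m$ edges of the maximum is NP-hard (Berman and Karpinski, 1999). Also, there are arbitrarily large bipartite 3-regular graphs in which every bisection cuts at least $\gamma m$ edges, such as the Ramanujan graphs of Marcus et al. (2015a).

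### 2.2 Model Specification

Let $\pi_1,\dots,\pi_n$ be probability measures on $[-1,1]$, and let $A,P$ be positive semidefinite. We study
$$\mu(dx)\propto\exp\Big(\tfrac12x^T(A-P)x\Big)\prod_i\pi_i(dx_i),\qquad \max_iP_{ii}\le\lambda,\quad\|P\|\le L,\tag{2}$$
with $\lambda,L>0$. Linear terms are absorbed into the priors. Two cases are of particular interest.

- An Ising model $\propto\exp(\frac12x^TJx+h\cdot x)$ on $\{\pm1\}^n$, where $J$ has zero diagonal, has this form with $A=0$ and $P=\lambda_+I-J$. Here $\lambda=\lambda_+$ and $L=\lambda_++\lambda_-$.
- A regression posterior with design matrix $X$ and noise variance $\sigma^2$ has this form with $A=0$ and $P=X^TX/\sigma^2$, for every response vector.

Each step of the *Gibbs sampler* resamples a uniformly chosen coordinate from its conditional law. We say that $\mu$ *tensorizes entropy with constant $K$* if
$$\operatorname{Ent}f\le K\sum_i\mathcal E_i(f)\quad\text{for all }f,\qquad\text{where }\mathcal E_i(f)=\mathbb E\operatorname{Ent}(f\mid x_{-i}).$$

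For a matrix $U$ with columns $u_i$, we write $U_B$ for the submatrix indexed by $B$. We also put $S_B=\sum_{i\in B}x_iu_i$ and $S=Ux$.

### 2.3 Decomposition by Gaussian Observations

The following lemma is the argument of Bauerschmidt and Bodineau (2019), in the form we need.

**Lemma 1.** *Let $\Omega$ be the sum of a bounded vector $T(x)$ and an independent standard Gaussian. If $\operatorname{Cov}(T\mid\Omega)\preceq\varrho I$ everywhere, with $\varrho<1$, then $\operatorname{Ent}f\le(1-\varrho)^{-1}\mathbb E\operatorname{Ent}(f\mid\Omega)$ for functions $f$ of $x$. The same holds for the variance.*

A suitable observation detaches a weak set of variables from all the others.

**Lemma 2.** *Let $\mu\propto e^{-|S-y|^2/2t}\prod_i\pi_i$, let $0<\delta\le1/64$ and $t'=t-\delta\ge1$, and let $\|U_B\|^2\le\delta/4$. Suppose that $\operatorname{Cov}S_{B^c}\preceq16I$ under every law $\propto e^{-|S_{B^c}-y'|^2/2t'}\prod_{i\notin B}\pi_i$. Then, under $\mu$:*

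*(a) $\operatorname{Var}\chi\le2\sum_{i\in B}\mathbb E\operatorname{Var}(\chi\mid x_{B\setminus i})$ for every bounded function $\chi$ of $x_B$.*

*(b) $\sum_{i\in B}g_i^2\operatorname{Var}x_i\le2\operatorname{Var}(g\cdot x_B)$ for every vector $g$.*

*(c) $\operatorname{Ent}f\le2\sum_{i\in B}\mathcal E_i(f)+2\,\mathbb E\operatorname{Ent}(f\mid x_B)$ for every $f$.*

### 2.4 Related Work

The spectral width criterion was developed by Bauerschmidt and Bodineau (2019), Eldan et al. (2022), Anari et al. (2022), and Chen and Eldan (2022). If only the width is prescribed, it cannot be improved (Galanis et al., 2024).

One line of research admits a few negative outliers. Koehler et al. (2022) give an algorithm whose running time is exponential in their total size, and prove hardness for one very large outlier. Anari et al. (2024) treat an outlier in the all-ones direction. Mikulincer and Sohn (2025) prove optimal mixing when $P$ has rank one and $\lambda\le n^{-a}$ for a fixed $a>0$.

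The closest result is due to Guo et al. (2026). They bound the spectral gap of an Ising model whenever the entrywise hyperbolic tangent of $J$ has largest eigenvalue below one. This covers matrices $P$ of any rank, for $L$ up to order $\lambda^{-2}$ (Sec. 3.5).

We also borrow several techniques:

- The first inequality in the proof of Lemma 4 is the trickle-down argument of Oppenheim (2018).
- The process in the proof of Lemma 5 is stochastic localization (Eldan, 2013).
- Corollary 9 uses duplicated variables, as in Lebowitz (1974).
- Lemma 10 adapts the barrier method of Batson et al. (2012), in the online form of Cohen et al. (2016).
- The passage from variance to entropy follows Anari et al. (2022) and Chen et al. (2021).

## 3 The Logarithmic Spectral Threshold: Theory

We first introduce a response bound for binary models (Sec. 3.1) and prove it by induction (Sec. 3.2). We then derive rapid mixing for general priors (Sec. 3.3), prove the matching lower bound (Sec. 3.4), and compare the criteria (Sec. 3.5).

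### 3.1 Properties of Block Models

Fix $0<\epsilon\le1/64$. A *block model* with noise $t\in[1,2]$ is a law
$$\mu(x)=Z_t(y)^{-1}\exp\Big(h\cdot x-\frac{|S-y|^2}{2t}\Big),\qquad x\in\{\pm1\}^n,\tag{3}$$
together with a partition of the spins into $r$ possibly empty blocks $B$ with $\|U_B\|^2\le\epsilon$. The dimensions of $U$ and the vectors $h,y$ are arbitrary. Conditioning on some spins removes them and shifts $y$, so it yields another block model.

Let $\zeta=(S-y)/t$. The local field of spin $i$ is $\ell_i=h_i-u_i\cdot\zeta+x_i|u_i|^2/t$, which does not depend on $x_i$. Put
$$D_i=\operatorname{Var}x_i,\qquad w_i=\big(\mathbb E\cosh^2\ell_i\big)^{-1}.$$
Since $\operatorname{Var}(x_i\mid x_{-i})=\cosh^{-2}\ell_i$, Jensen's inequality gives $w_i\le D_i\le1$.

A *test function* consists of functions $f_B(x_B)$ and a vector $b$. We write
$$f=\sum_Bf_B+b\cdot\zeta,\qquad\|f\|^2=\sum_B\operatorname{Var}f_B+|b|^2.$$
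Its *response* is the gradient of its mean with respect to $y$,
$$\xi=\nabla_y\mathbb Ef=\operatorname{Cov}(f,\zeta)-b/t.$$
Let $\Gamma$ be the least constant such that every test function satisfies
$$\operatorname{Var}\sum_Bf_B\le\Gamma\sum_B\operatorname{Var}f_B,\qquad 
|\xi|_w^2:=|\xi|^2+\sum_iw_i(u_i\cdot\xi)^2\le\Gamma^2\|f\|^2.\tag{4}$$
The second inequality says that the response is small in directions where many spins fluctuate. Finally, let $\Gamma(r,t_0)$ be the supremum of $\Gamma$ over all models with $r$ blocks and noise in $[t_0,2]$. It is nondecreasing in $r$ and nonincreasing in $t_0$.

**Lemma 3.** *(a) If $\epsilon\le c$, then $\Gamma(100,1)\le2$.*

*(b) If $\Gamma(r,t_0)\le3$, then every model with $r$ blocks and noise at least $t_0$ satisfies*
$$\|\nabla^2\log Z_t\|\le3,\qquad\operatorname{Cov}\zeta\preceq4I,\qquad\operatorname{Cov}S\preceq16I,\qquad D_i\le27w_i.$$

### 3.2 Induction over Blocks: Conditioning and Smoothing

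The main result of this subsection is Theorem 7. We begin with the cost of adding one block at fixed noise.

**Lemma 4.** *If $r>100$ and $\Gamma(r-1,t_0)\le3$, then $\Gamma(r,t_0)\le\Gamma(r-1,t_0)+66/(r-1)$.*

These losses are not summable, so they must be repaired. For this purpose we split the noise into two parts. Consider a model with $r$ blocks and noise $t$, and assume
$$64\epsilon\le\delta\le1/64,\qquad t'=t-\delta\ge1,\qquad\Gamma(r,t')\le3.\tag{5}$$
Extend (3) to a pair $(x,Y)$ with density proportional to
$$\exp\Big(h\cdot x-\frac{|S-Y|^2}{2t'}-\frac{|Y-y|^2}{2\delta}\Big).\tag{6}$$
Given $Y$, the spins form a block model with noise $t'$. For a test function $f$, put $f'=\sum_Bf_B+b\cdot(S-Y)/t'$. Then
$$\mathbb E[f'\mid x]=f,\qquad\operatorname{Cov}(Y,f')=\delta\xi.\tag{7}$$
The first identity follows from $\mathbb E[Y\mid x]=(t'y+\delta S)/t$. The second follows by differentiating $\mathbb Ef'$ in $y$.

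**Lemma 5.** *Assume (5). Let $\Phi=\sum_B\Phi_B(x_B,Y)$, where the $\Phi_B$ are smooth in $Y$ and all their derivatives grow at most exponentially. If $\nabla_Y\Phi=\delta^{-1}\sum_ie_iu_i$, then*
$$\operatorname{Cov}(\Phi,f')^2\le C\|f\|^2\bigg(\sum_B\mathbb E\operatorname{Var}(\Phi_B\mid Y)+\sum_i\mathbb E\frac{\mathbb E[e_i\mid Y]^2}{\operatorname{Var}(x_i\mid Y)}\bigg).$$

The right-hand side adds the contributions of the blocks in squares, even when their dependence on $Y$ is aligned. With this estimate we can show that conditioning on a block acts almost like a linear response to the shift $-S_B$.

**Lemma 6.** *Under (5), every test function satisfies*
$$\sum_B\operatorname{Var}\big(\mathbb E[f\mid x_B]-f_B+\xi\cdot S_B\big)\le C\Big(\delta+\frac\epsilon\delta\Big)\|f\|^2.\tag{8}$$
*Consequently, there is a universal $C_1$ such that, for $\epsilon\le c$ and $t_0+C_1\epsilon\le2$,*
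$$\Gamma(r,t_0)\le3\quad\Longrightarrow\quad\Gamma(r,t_0+C_1\epsilon)\le2.$$

Alternating Lemmas 4 and 6 gives the response bound for exponentially many blocks.

**Theorem 7.** *If $\epsilon\log(2r)\le c$, then $\Gamma(r,3/2)\le2$.*

### 3.3 Rapid Mixing: From Covariance to Entropy

We return to the model (2). Our condition is
$$\lambda\log(2+L)\le c.\tag{9}$$
At zero field, symmetry sharpens Theorem 7 to an error of order $\lambda$.

**Proposition 8.** *Under (9), the law $\propto e^{-x^TPx/2}$ on $\{\pm1\}^n$ satisfies $\operatorname{Cov}x\preceq(1+C\lambda)(I+P)^{-1}$.*

The zero-field case controls all priors.

**Corollary 9.** *Assume (9), and let $A=0$ and $P=V^TV$. With $\kappa=1+C\lambda$, the law (2) satisfies, for all bounded $g_i$,*
$$\operatorname{Var}\sum_ig_i(x_i)\le\kappa\sum_i\operatorname{Var}g_i(x_i),\qquad\operatorname{Cov}(Vx)\preceq\kappa I.$$

This reduces entropy tensorization to a random set of variables of density about $1/(1+L)$. For large $n$, such a set may still contain strongly interacting regions. The next lemma removes them.

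**Lemma 10.** *Let $|u_i|^2\le s$ and $\|U\|^2\le\Lambda$. Let $R$ contain each index independently with probability $p=1/(2048(1+\Lambda))$. One can choose $G\subseteq R$, depending on $R$, such that always $\|U_G\|^2\le1/256$, and $\mathbb P(i\in R\setminus G)\le1024ps$ for every $i$.*

We now state our central result.

**Theorem 11.** *There are universal constants $c,C>0$ with the following property. Suppose that*
$$\lambda\log(2+L)\le c\qquad\text{and}\qquad\rho:=(1+C\lambda)\|A\|<1.$$
*Then, for every $n$ and all priors, the law (2) tensorizes entropy with constant $8/(1-\rho)$. From any initial state, the Gibbs sampler is within total variation distance $\eta\le1/2$ of $\mu$ after at most $Cn\log(2n/\eta)/(1-\rho)$ steps.*

### 3.4 Sharpness: Slow Mixing and Hardness

Gaussian smoothing leaves a periodic ripple of relative size $e^{-\Theta(1/\lambda)}$ in the distribution of a sum of spins. A gadget of size $e^{O(1/\lambda)}$ amplifies this ripple into a stable binary variable.

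**Lemma 12.** *Fix a rational $\lambda\in(0,1]$. From a 3-regular graph on $m$ vertices, one can construct in polynomial time a rational matrix $P\succeq0$ of order $n=\Theta_\lambda(m)$, with $\max_iP_{ii}\le\lambda$ and $\|P\|\le e^{C/\lambda}$, and disjoint sets of spins of odd size, one for each vertex. Under the law $\propto e^{-x^TPx/2}$ on $\{\pm1\}^n$, the majority signs of these sets define a cut that misses the maximum by less than $\gamma m$, with probability at least $1-e^{-m}$.*

**Theorem 13.** *There is a universal $C$ such that the following holds for every rational $\lambda\in(0,1]$. Consider zero-field Ising models of the form (2) with $A=0$ and $L=e^{C/\lambda}$.*

*(a) For infinitely many $n$, the mixing time of some such model is $e^{\Omega_\lambda(n)}$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples all such models within total variation distance $1/4$.*

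### 3.5 Theoretical Discussion

Theorems 11 and 13 place the threshold at $\lambda=\Theta(1/\log L)$ as $L\to\infty$. It is the threshold both for the Gibbs sampler and, unless $\mathrm{NP}=\mathrm{RP}$, for all efficient algorithms. The hard instances have $J=\operatorname{diag}(P)-P$, so that $\lambda_+\le\lambda$ and $\lambda_-\le L$. Together with Sec. 2.2, this gives the statement in the abstract. Table 1 compares the known conditions.

**Table 1.** Conditions for Ising models with $A=0$ and small $\lambda$.

| Reference | Condition | Conclusion |
|---|---|---|
| Eldan et al. (2022), Anari et al. (2022) | $L<1$ | optimal mixing |
| Koehler et al. (2022) | $\operatorname{tr}P=O(\log n)$ | polynomial-time sampling |
| Mikulincer and Sohn (2025) | rank one, $\lambda\le n^{-a}$ | optimal mixing |
| Guo et al. (2026), expressed in $\lambda,L$ | $L\le c\lambda^{-2}$ | spectral gap |
| Theorem 11 | $L\le e^{c/\lambda}$ | optimal mixing |
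| Theorem 13 | $L=e^{C/\lambda}$ | slow mixing, NP-hardness |

The fourth row follows from the series of $\tanh$ and the Schur product bound $\|P^{\circ k}\|\le\lambda^{k-1}L$. That criterion cannot give more in terms of $\lambda$ and $L$. Indeed, for $P_{ij}=\lambda\cos(2\pi(i-j)/n)$ with small $\lambda$ and large $n$, the third harmonic gives $\tanh J$ an eigenvalue of about $\lambda+\lambda^2L/12$. Within their own ranges, the earlier criteria have better constants than ours, which we have not optimized.

As an illustration, consider deblurring with a box filter that covers $k$ pixels, normalized to unit columns. Then $\lambda=\sigma^{-2}$ and $L=k\sigma^{-2}$. The width criterion needs $\sigma^2$ of order $k$. Theorem 11 needs only $\sigma^2\ge C\log(2+k)$, for every image size, every observation, and every product prior on $[-1,1]^n$.

## 4 Conclusion

We have determined, up to a constant factor, the dimension-free threshold for sampling a product measure reweighted by a convex quadratic energy. The diagonal of the energy enters linearly, while its norm enters only through a logarithm. Below the threshold, entropy tensorizes with a universal constant. Above it, sampling is NP-hard. The exact constant in the threshold remains open.

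## Appendix A. Proofs of Sec. 2.3

**Proof of Lemma 1.** The conditional laws $\mu_\omega\propto e^{\omega\cdot T-|T|^2/2}\mu$ form an exponential family. Hence $T$ is sub-Gaussian with variance proxy $\varrho$ under each of them. The density $p$ of $\Omega$ satisfies
$$-\nabla^2\log p=I-\operatorname{Cov}_{\mu_\omega}T\succeq(1-\varrho)I.$$

Put $g(\omega)=\mathbb E_{\mu_\omega}f$. Then $\nabla\log g$ is the difference between the means of $T$ under $f\mu_\omega/g$ and under $\mu_\omega$. The entropy inequality
$$\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\mu_\omega)+\log\mathbb E_{\mu_\omega}e^\phi,$$
optimized over linear functions $\phi$ of $T$, gives $g|\nabla\log g|^2\le2\varrho\operatorname{Ent}_{\mu_\omega}f$. By (F2), $\operatorname{Ent}g\le\frac\varrho{1-\varrho}\mathbb E\operatorname{Ent}(f\mid\Omega)$, and (F1) gives the claim. For the variance, take $f=1+\theta\chi$ and let $\theta\to0$. ∎

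**Proof of Lemma 2.** We apply Lemma 1 to
$$T=\bigg(\sqrt{\frac{\delta}{tt'}}\,S_{B^c}-\sqrt{\frac{t'}{t\delta}}\,S_B,\ \ \Big(\frac I4-\frac{U_B^TU_B}\delta\Big)^{1/2}x_B\bigg).$$
Expanding the squares gives
$$|S|^2/t+|T|^2=|S_{B^c}|^2/t'+|x_B|^2/4.$$
Thus, given $\Omega$, the vector $x_{B^c}$ and the variables $x_i$, $i\in B$, are independent, and $x_{B^c}$ has one of the laws in the hypothesis.

The linear map that takes $x_B$ to its contribution to $T$ has squared norm at most $1/4$. So $\operatorname{Cov}(T\mid\Omega)\preceq(16\delta+1/4)I\preceq I/2$. Parts (a) and (c) follow from Lemma 1, tensorization given $\Omega$, and removal of $\Omega$ from the conditioning by (F1). For (b),
$$\operatorname{Var}(g\cdot x_B)\ge\sum_{i\in B}g_i^2\,\mathbb E\operatorname{Var}(x_i\mid\Omega)\ge\tfrac12\sum_{i\in B}g_i^2\operatorname{Var}x_i.\qquad∎$$

## Appendix B. Proofs of Secs. 3.1 and 3.2

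**Proof of Lemma 3.** (a) With 100 blocks, $\|U\|^2\le\varrho:=100\epsilon$. Apply Lemma 1 to $T=t^{-1/2}(\varrho I-U^TU)^{1/2}x$, which makes all spins conditionally independent. This gives the first inequality of (4) with constant $(1-\varrho)^{-1}$, and also $\operatorname{Cov}\zeta\preceq\varrho(1-\varrho)^{-1}I$. Therefore $|\xi|\le(1+C\sqrt\varrho)\|f\|$. Since $|\xi|_w^2\le(1+\varrho)|\xi|^2$, we have $\Gamma\le2$ for small $\epsilon$.

(b) The response of $b\cdot\zeta$ is $(\operatorname{Cov}\zeta-I/t)b=(\nabla^2\log Z_t)b$. This gives the first three bounds.

Exponential tilts by $\zeta$ only change $y$, so $\zeta$ is sub-Gaussian with variance proxy 4. With $\bar\ell=h_i-u_i\cdot\mathbb E\zeta$, it follows that $\mathbb Ee^{2|\ell_i-\bar\ell|}\le2e^{10\epsilon}\le3$. Hence $1/w_i\le3\cosh^2\bar\ell$ and
$$\mathbb P(x_i=\pm1)=\mathbb E(1+e^{\mp2\ell_i})^{-1}\le3(1+e^{\mp2\bar\ell})^{-1}.$$
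Thus $D_i=4\,\mathbb P(x_i=1)\mathbb P(x_i=-1)\le9\cosh^{-2}\bar\ell\le27w_i$. ∎

**Proof of Lemma 4.** Fix a model with $r$ blocks and constant $\Gamma$, and let $\Gamma'=\Gamma(r-1,t_0)$. Given $f$, let $\hat f$ be the test function with components $\mathbb E[f\mid x_B]$ and vector part zero. Let $\hat\xi$ be its response. Then
$$\|\hat f\|^2=\operatorname{Cov}(\hat f,f)=\operatorname{Cov}\Big(\hat f,\sum_Bf_B\Big)+b\cdot\hat\xi\le2\Gamma\|\hat f\|\|f\|,$$
so $\|\hat f\|\le2\Gamma\|f\|$.

Conditioning on $x_B$ gives a model with $r-1$ blocks and does not increase $\|f\|^2$ on average. For $b=0$, averaging the law of total variance over $B$ yields
$$\operatorname{Var}f\le\Gamma'\|f\|^2+\|\hat f\|^2/r\le(\Gamma'+4\Gamma^2/r)\|f\|^2.\tag{10}$$

For general $f$, let $\xi^B$ and $w_i^B$ be the response and the weights given $x_B$. Let $c_B$ be the response of the single component $\mathbb E[f\mid x_B]$. The law of total covariance gives $\xi=\mathbb E\xi^B+c_B$, and $\sum_Bc_B=\hat\xi$. If $B(i)$ is the block containing $i$, it follows that
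$$\xi=\frac1r\sum_B\mathbb E\xi^B+\frac{\hat\xi}r,\qquad
u_i\cdot\xi=\frac1{r-1}\sum_{B\not\ni i}\mathbb E[u_i\cdot\xi^B]+\frac{u_i\cdot(\hat\xi-c_{B(i)})}{r-1}.$$
This splits the vector $\big(\xi,(\sqrt{w_i}\,u_i\cdot\xi)_i\big)$ into two parts.

For $i\notin B$ we have $\mathbb E[1/w_i^B]=1/w_i$. By Cauchy–Schwarz,
$$w_i\,\mathbb E[u_i\cdot\xi^B]^2\le\mathbb E[w_i^B(u_i\cdot\xi^B)^2].$$
So the first part has squared norm at most
$$\frac1{r-1}\sum_B\mathbb E|\xi^B|_{w^B}^2\le\frac r{r-1}\Gamma'^2\|f\|^2.$$
The second part has norm at most
$$\frac1{r-1}\Big(|\hat\xi|_w+\Big(\sum_B|c_B|_w^2\Big)^{1/2}\Big)\le\frac{2\Gamma\|\hat f\|}{r-1}.$$
Together with (10), we obtain
$$\Gamma\le\sqrt{\frac r{r-1}}\,\Gamma'+\frac{4\Gamma^2}{r-1}.$$
If $\Gamma\le4$, this gives $\Gamma\le\Gamma'+66/(r-1)<4$.

It remains to exclude $\Gamma>4$. Replace $U$ by $\theta U$ with $\theta\in[0,1]$. The same inequality holds for every $\theta$. The constant $\Gamma$ is continuous in $\theta$, because (4) compares finite-dimensional quadratic forms whose right-hand sides are positive definite modulo constants. At $\theta=0$ it is at most one, so it never reaches 4. ∎

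**Proof of Lemma 5.** Call the two sums in the statement $Q_1$ and $Q_2$. By (4) and Lemma 3(b), applied given $Y$,
$$|\mathbb E\operatorname{Cov}(\Phi,f'\mid Y)|\le C\sqrt{Q_1}\,\|f\|.$$
It remains to bound the covariance of $\mathbb E[\Phi\mid Y]$ and $\mathbb E[f'\mid Y]$.

Given $x$, let $(Y_\tau)$ be a Brownian bridge from $y$ at time 0 to $S$ at time $t$. Let $\mathcal F_\tau$ be the filtration generated by this process alone. Then $(x,Y_\delta)$ has the law (6). Given $\mathcal F_\tau$, the spins form the model (3) with parameters $(Y_\tau,t-\tau)$. In its own filtration, $Y_\tau$ is a diffusion with unit diffusion matrix and drift $\nabla\log Z_{t-\tau}$.

For $\tau\le\delta$, write $k_\tau(Y_\tau)=\mathbb E[\Phi\mid\mathcal F_\tau]$ and $v_\tau=\nabla k_\tau(Y_\tau)$. By the first identity of (7), applied from time $\tau$, the martingale $\mathbb E[f'\mid\mathcal F_\tau]$ is the mean of the test function $((f_B),b)$ in the model at time $\tau$. Its gradient is the response $\xi_\tau$ in that model.

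All these functions are finite sums of Gaussian integrals with at most exponential growth, and $Y_\tau$ is a finite Gaussian mixture. So the stochastic integrals that arise are square-integrable martingales. The Itô isometry gives
$$\operatorname{Cov}\big(\mathbb E[\Phi\mid Y],\mathbb E[f'\mid Y]\big)=\int_0^\delta\mathbb E[v_\tau\cdot\xi_\tau]\,d\tau.\tag{11}$$
Let $H_\tau=\nabla^2\log Z_{t-\tau}(Y_\tau)$. Differentiating the backward equation
$$\partial_\tau k+\tfrac12\Delta k+\nabla\log Z_{t-\tau}\cdot\nabla k=0$$
in space gives
$$v_\tau=\mathbb E\Big[v_\delta+\int_\tau^\delta H_\sigma v_\sigma\,d\sigma\,\Big|\,\mathcal F_\tau\Big].\tag{12}$$

Define
$$W_\tau=I+\sum_i\operatorname{Var}(x_i\mid\mathcal F_\tau)\,u_iu_i^T,\qquad N_\tau(v)=\big(\mathbb E[v^TW_\tau^{-1}v]\big)^{1/2}.$$
By (4) and Lemma 3(b),
$$\mathbb E[\xi_\tau^TW_\tau\xi_\tau]\le C\|f\|^2,\qquad\|W_\tau^{1/2}H_\tau\|\le C.$$
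Since $H_\tau$ is symmetric and $W_\tau\succeq I$, the second bound implies $N_\tau(H_\tau v)\le CN_\tau(v)$.

For $\sigma\ge\tau$ we have $\mathbb E[W_\sigma\mid\mathcal F_\tau]\preceq W_\tau$. The function $v^TW^{-1}v$ is jointly convex and decreasing in $W$, so $N_\tau(\mathbb E[v\mid\mathcal F_\tau])\le N_\sigma(v)$. Thus (12) gives
$$N_\tau(v_\tau)\le N_\delta(v_\delta)+C\int_\tau^\delta N_\sigma(v_\sigma)\,d\sigma.$$
By Gronwall's inequality and Cauchy–Schwarz, (11) is at most $C\delta N_\delta(v_\delta)\|f\|$ in absolute value.

Finally,
$$v_\delta=\delta^{-1}\sum_i\mathbb E[e_i\mid Y]\,u_i+\operatorname{Cov}\big(\Phi,(S-Y)/t'\mid Y\big).$$
By the definition of $W_\delta$, the first term has $N_\delta$-norm at most $\sqrt{Q_2}/\delta$. The second term is a response given $Y$, so by (4) its norm is at most $3\sqrt{Q_1}$. ∎

**Proof of Lemma 6.** The proof has three parts. Part 1 expresses the error in (8) as a covariance, Part 2 bounds it by Lemma 5, and Part 3 derives the bound on $\Gamma$.

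*Part 1.* By duality, it suffices to pair the error with arbitrary centered functions $\chi_B(x_B)$. Fix a block $B$. Let $\mu_B$ be the marginal of $x_B$, and let $x_B^i$ denote $x_B$ with spin $i$ flipped.

Put $\Pi_i\psi=\psi-\mathbb E[\psi\mid x_{B\setminus i}]$. By Lemmas 2(a) and 3(b), the operator $\sum_{i\in B}\Pi_i$ is at least $1/2$ on centered functions of $x_B$. Solve $\sum_i\Pi_i\psi=\chi_B$ and set $a_i=\Pi_i\psi$. Then
$$\chi_B=\sum_{i\in B}a_i,\qquad\sum_{i\in B}\mathbb Ea_i^2\le2\operatorname{Var}\chi_B,\qquad\mu_B(x_B^i)a_i(x_B^i)=-\mu_B(x_B)a_i(x_B).\tag{13}$$
Since $\mathbb E[x_ia_j]=0$ for distinct $i,j\in B$, we also have $\alpha_i:=\mathbb E[x_ia_i]=\operatorname{Cov}(\chi_B,x_i)$.

Let $V=Y-S_B$. By (6), $x_B$ and $x_{B^c}$ are independent given $V$. The conditional density of $V$ is
$$p(v\mid x_B)\propto e^{-|y-S_B-v|^2/2\delta}\,Z_{t'}^{B^c}(v),$$
where $Z^{B^c}$ is the partition function without the block $B$. By Lemma 3(b),
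$$(2\delta)^{-1}I\preceq-\nabla^2\log p(\cdot\mid x_B)\preceq2\delta^{-1}I.\tag{14}$$
Define
$$J_i=\frac{p(V\mid x_B^i)}{p(V\mid x_B)},\qquad\tilde J_i=\frac{p(V+2x_iu_i\mid x_B)}{p(V\mid x_B)},\qquad\chi_B'=\frac12\sum_{i\in B}a_i(1-J_i).$$
Both ratios have mean one given $x_B$. We have $\nabla\log J_i=2x_iu_i/\delta$, and (14) gives $|\nabla\log\tilde J_i|\le4\sqrt\epsilon/\delta$. By (1),
$$\operatorname{Var}(J_i\mid x_B),\ \operatorname{Var}(\tilde J_i\mid x_B)\le64\epsilon/\delta\le1.\tag{15}$$

The antisymmetry in (13) implies $\mathbb E[a_i(1+J_i)\mid V]=0$, and hence $\mathbb E[\chi_B-\chi_B'\mid V]=0$. Moreover, $f'-f_B$ is a function of $(V,x_{B^c})$, and $\mathbb E[\chi_B'\mid x_B]=0$. With (7), these facts give
$$\operatorname{Cov}(\chi_B,f-f_B)=\operatorname{Cov}(\chi_B,f'-f_B)=\operatorname{Cov}(\chi_B',f'-f_B)=\operatorname{Cov}(\chi_B',f').$$
Now put $\Phi_B=\chi_B'+\delta^{-1}\sum_{i\in B}\alpha_i\,u_i\cdot Y$. Using (7) again and summing over the blocks,
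$$\sum_B\operatorname{Cov}\big(\chi_B,\ \mathbb E[f\mid x_B]-f_B+\xi\cdot S_B\big)=\operatorname{Cov}(\Phi,f').\tag{16}$$
Lemma 5 applies with $e_i=\alpha_i-x_ia_iJ_i$.

*Part 2.* For the first sum in Lemma 5, we use (F2) given $x_B$, followed by (15):
$$\mathbb E\operatorname{Var}(\Phi_B\mid Y)\le\mathbb E\chi_B'^2\le\frac2\delta\,\mathbb E\Big|\sum_{i\in B}x_ia_iJ_iu_i\Big|^2\le\frac{4\epsilon}\delta\sum_{i\in B}\mathbb Ea_i^2.\tag{17}$$

For the second sum, fix $i\in B$ and $\sigma\in\{\pm1\}$. Write $\mathbb E_\sigma$ for expectation given $x_i=\sigma$, and put
$$\theta=x_ia_i,\qquad q_\sigma=\mathbb P(x_i=\sigma),\qquad q_\sigma(Y)=\mathbb P(x_i=\sigma\mid Y).$$
By (13), $\mu_B\theta$ is invariant under flipping $x_i$, so $\alpha_i=2q_\sigma\mathbb E_\sigma\theta$. Flipping $x_i$ at fixed $Y$ changes $V$ into $V+2x_iu_i$. The same invariance therefore gives
$$\mathbb E[\theta J_i\mathbf 1_{x_i=-\sigma}\mid Y]=\mathbb E[\theta\tilde J_i\mathbf 1_{x_i=\sigma}\mid Y].$$
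Consequently,
$$\frac{\mathbb E[e_i\mid Y]}{q_\sigma(Y)}=2\Big(\frac{q_\sigma}{q_\sigma(Y)}-1\Big)\mathbb E_\sigma\theta-2\big(\mathbb E_\sigma[\theta\mid Y]-\mathbb E_\sigma\theta\big)-\mathbb E_\sigma[\theta(J_i+\tilde J_i-2)\mid Y].$$

As in (14), the law of $Y$ given $x_i=\sigma$ satisfies (F2) with $\alpha=1/(2\delta)$. We bound the mean squares of the three terms under $\mathbb E_\sigma$.

- The log-odds of $x_i$ given $Y$ equal $2h_i+\log Z_{t'}^{-i}(Y-u_i)-\log Z_{t'}^{-i}(Y+u_i)$, where $Z^{-i}$ omits spin $i$. They are $6\sqrt\epsilon$-Lipschitz by Lemma 3(b), and so is $\log q_\sigma(Y)$. Since $\mathbb E_\sigma[q_\sigma/q_\sigma(Y)]=1$, inequality (1) bounds the first term by $C\epsilon\delta\,\mathbb E_\sigma\theta^2$.
- The gradient of $\mathbb E_\sigma[\theta\mid Y]$ is the conditional covariance of $\theta$ and $(S-Y)/t'$. Its squared norm is at most $4\,\mathbb E_\sigma[\theta^2\mid Y]$. So (F2) bounds the second term by $C\delta\,\mathbb E_\sigma\theta^2$.
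- Since $\theta$ is a function of $x_B$, Jensen's inequality and (15) bound the third term by $C(\epsilon/\delta)\,\mathbb E_\sigma\theta^2$.

We have $4/\operatorname{Var}(x_i\mid Y)=\sum_\sigma1/q_\sigma(Y)$. Hence
$$4\,\mathbb E\frac{\mathbb E[e_i\mid Y]^2}{\operatorname{Var}(x_i\mid Y)}=\sum_\sigma q_\sigma\,\mathbb E_\sigma\bigg[\Big(\frac{\mathbb E[e_i\mid Y]}{q_\sigma(Y)}\Big)^2\bigg]\le C\Big(\delta+\frac\epsilon\delta\Big)\mathbb Ea_i^2.$$
Together with (13), (17), and Lemma 5, this bounds the square of (16) by $C(\delta+\epsilon/\delta)\|f\|^2\sum_B\operatorname{Var}\chi_B$. Inequality (8) follows.

*Part 3.* Take $\delta=C_1\epsilon$. Choose $C_1$ large, and then $c$ small, so that (5) holds and the right-hand side of (8) is at most $(0.4\|f\|)^2$.

Put $\phi_B=\xi\cdot S_B$ and $k_B=\mathbb E[f\mid x_B]+\phi_B$. By (8), $\sum_B\operatorname{Var}k_B+|b|^2\le(1.4\|f\|)^2$. Taking the inner product of $t\xi+b=\operatorname{Cov}(f,S)$ with $\xi$ gives
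$$t|\xi|^2+\sum_B\operatorname{Var}\phi_B=\sum_B\operatorname{Cov}(k_B,\phi_B)-b\cdot\xi.\tag{18}$$
By Cauchy–Schwarz and $t\ge1$, we get $|\xi|^2+\sum_B\operatorname{Var}\phi_B\le(1.4\|f\|)^2$. Lemma 2(b) and $w_i\le D_i$ now give $|\xi|_w\le1.4\sqrt2\,\|f\|\le2\|f\|$.

If $b=0$, identity (18) shows that $\sum_B\operatorname{Cov}(\mathbb E[f\mid x_B],\phi_B)\ge0$. Hence
$$\sum_B\operatorname{Var}\mathbb E[f\mid x_B]\le\sum_B\operatorname{Var}k_B\le(1.4\|f\|)^2.$$
Therefore $\operatorname{Var}f=\sum_B\operatorname{Cov}(f_B,\mathbb E[f\mid x_B])\le1.4\|f\|^2$. ∎

**Proof of Theorem 7.** Set $r_0=100$, $r_{j+1}=r_j+\lfloor r_j/66\rfloor$, and $t_j=1+jC_1\epsilon$. Lemma 3 gives $\Gamma(r_0,t_0)\le2$. If $\Gamma(r_j,t_j)\le2$, repeated use of Lemma 4 gives $\Gamma(r_{j+1},t_j)\le3$. Lemma 6 then gives $\Gamma(r_{j+1},t_{j+1})\le2$, provided that $t_{j+1}\le2$.

Since $r_{j+1}\ge\frac{133}{132}r_j$, we reach $r$ blocks after at most $C\log(2r)$ rounds. For small $c$, the noise levels used are at most $3/2$. ∎

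## Appendix C. Proofs of Sec. 3.3

**Proof of Proposition 8.** Choose $U$ with $U^TU=2P$. By (F3), the law is a block model with $h=0$, $y=0$, $t=2$, $r=\lceil L/\lambda\rceil$, and $\epsilon=8\lambda$. Under (9), $\epsilon\log(2r)$ tends to zero with $c$, so Theorem 7 applies.

Use (6) with $\delta=1/64$. Let $\Sigma=\operatorname{Cov}x$ and $f=g\cdot x$. Lemma 2(a) gives $\|f\|^2\le2|g|^2$. Put $z_i=u_i\cdot Y/\delta$ and $s_i=|u_i|^2/\delta$. By (7), $\operatorname{Cov}(z,f)=P\Sigma g$.

Given $x_{-i}$ and $Y-x_iu_i$, the mean of $x_i$ is $-\tanh(z_i-x_is_i)$. So
$$\operatorname{Cov}\big(x_i+\tanh(z_i-x_is_i),f\big)=c_ig_i,$$
where $c_i\in[0,1]$ is the expected conditional variance of $x_i$. For any vector $k$, it follows that
$$k^T(I+P)\Sigma g=\sum_ic_ik_ig_i+\operatorname{Cov}(\Phi,f),\qquad\Phi=\sum_ik_i\big(z_i-\tanh(z_i-x_is_i)\big).$$

We apply Lemma 5 with $e_i=k_i\tanh^2(z_i-x_is_i)$. Given $Y$, the function $\Phi_B$ is affine in the spins, with coefficients of size at most $|k_i|s_i$. Lemma 2(a) applies at noise $t'$, because $t'-\delta\ge3/2$. So the first sum in Lemma 5 is at most $C\epsilon^2|k|^2$.

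The law of $Y$ is symmetric and satisfies (F2) with $\alpha=1/(2\delta)$. Both $z_i$ and the log-odds of $x_i$ are odd, $C\sqrt\epsilon$-Lipschitz functions of $Y$. Hence
$$\mathbb Ez_i^8\le C\epsilon^4,\qquad\mathbb E\big[\operatorname{Var}(x_i\mid Y)^{-2}\big]\le C.$$
Since $|e_i|\le2|k_i|(z_i^2+s_i^2)$, Cauchy–Schwarz bounds the second sum by $C\epsilon^2|k|^2$ as well.

Thus $\|(I+P)\Sigma\|\le1+C\lambda$. This matrix is similar to $(I+P)^{1/2}\Sigma(I+P)^{1/2}$, which proves the claim. ∎

**Proof of Corollary 9.** Take independent samples $x,x'$ from $\mu$. Write $x_i=m_i+\sigma_id_i$ and $x_i'=m_i-\sigma_id_i$, where $d_i\in[0,1]$ and $\sigma_i=\pm1$. If $d_i=0$, choose $\sigma_i$ by a fair coin. Let $\Delta=\operatorname{diag}(d)$.

The product of the two priors is invariant under swapping $x_i$ with $x_i'$. The total energy is $m^TPm+\sigma^T\Delta P\Delta\sigma$. So, given $(m,d)$, the signs follow the zero-field law with matrix $Q=2\Delta P\Delta$. After decreasing $c$, Proposition 8 gives
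$$\mathbb E[\sigma\sigma^T\mid m,d]\preceq\kappa(I+Q)^{-1}.$$

We have $g_i(x_i)-g_i(x_i')=\sigma_i\beta_i$, where $\beta_i$ depends only on $(m_i,d_i)$ and $\mathbb E\beta_i^2=2\operatorname{Var}g_i$. Hence
$$\operatorname{Var}\sum_ig_i=\tfrac12\mathbb E(\beta\cdot\sigma)^2\le\kappa\sum_i\operatorname{Var}g_i.$$
With $W=\sqrt2\,V\Delta$ we have $Q=W^TW$, and so
$$\operatorname{Cov}(Vx)=\mathbb E[W\sigma\sigma^TW^T]\preceq\kappa\,\mathbb E[W(I+W^TW)^{-1}W^T]\preceq\kappa I.\qquad∎$$

**Proof of Lemma 10.** Start with $N_0=I/512$ and process the indices in order. Put $v_i=N_{i-1}^{-1}u_i$ and $b_i=u_i\cdot v_i$. Add $i$ to $G$ exactly when $i\in R$ and $b_i\le1/2$, and set
$$N_i=N_{i-1}+(4p-\mathbf 1_{i\in G})\,u_iu_i^T.$$
All $N_i$ are positive definite. Therefore $\|U_G\|^2\le1/512+4p\Lambda\le1/256$.

We claim that $N_i^{-1}$ is a matrix supermartingale. If $b_i>1/2$, the inverse can only decrease. Otherwise, the Sherman–Morrison formula bounds its conditional expected increment by
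$$\Big(2p-\frac{4p(1-p)}{1+2p}\Big)v_iv_i^T\preceq0.$$
Thus $\mathbb Eb_i\le512s$, and $\mathbb P(b_i>1/2)\le1024s$. This event is independent of $\{i\in R\}$. ∎

**Proof of Theorem 11.** *Part 1: the case $A=0$.* Consider all laws (2) whose matrix is a principal submatrix of $P$, with arbitrary priors. This family is closed under conditioning on coordinates and under product tilts. Let $K$ be its best common tensorization constant. It is finite by the perturbation principle of Holley and Stroock (1987), since the energy has oscillation at most $Ln/2$.

We first show that every law in the family satisfies
$$\sum_i\operatorname{Ent}\mathbb E[f\mid x_i]\le\kappa\operatorname{Ent}f.\tag{19}$$
Normalize $\mathbb Ef=1$, put $z_i=\mathbb E[f\mid x_i]$, and define
$$\Psi(\theta)=\log\mathbb E\prod_i\big(1+\theta(z_i-1)\big)^{1/\kappa},\qquad g_i=\frac{z_i-1}{1+\theta(z_i-1)}.$$
With moments taken under the corresponding tilted law, Corollary 9 gives
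$$\Psi''=\kappa^{-2}\operatorname{Var}\sum_ig_i-\kappa^{-1}\sum_i\mathbb Eg_i^2\le0.$$
Since $\Psi(0)=\Psi'(0)=0$, we get $\Psi(1)\le0$. The entropy inequality yields $\kappa^{-1}\sum_i\mathbb E[f\log z_i]\le\operatorname{Ent}f+\Psi(1)$, which implies (19).

Next, put $\mathcal E_R=\mathbb E\operatorname{Ent}(f\mid x_{R^c})$. Let $e(p)$ be its mean when $R$ contains each index independently with probability $p$. Differentiating in $p$, and applying (F1) and (19) given $x_{R^c}$, we obtain
$$p\,e'(p)=\mathbb E\sum_{i\in R}(\mathcal E_R-\mathcal E_{R\setminus i})\le\kappa\,e(p).$$
Hence $\operatorname{Ent}f=e(1)\le p^{-\kappa}e(p)$.

Choose $U^TU=2P$, and take $p$ and $G$ from Lemma 10 with $s=2\lambda$ and $\Lambda=2L$. Given $x_{R^c}$, apply Lemma 2(c) with $B=G$, $t=2$, and $\delta=1/64$. Its covariance hypothesis follows from Corollary 9 for the principal submatrices of $2P/t'$, after decreasing $c$. We get
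$$\mathcal E_R\le2\sum_{i\in G}\mathcal E_i+2\,\mathcal E_{R\setminus G}\le2\sum_{i\in G}\mathcal E_i+2K\sum_{i\in R\setminus G}\mathcal E_i.$$
Averaging over $R$ and taking the supremum over the family gives
$$K\le p^{1-\kappa}\,(2+4096\lambda K).$$
Under (9) with small $c$, we have $p^{1-\kappa}=(2048(1+2L))^{C\lambda}\le2$ and $8192\lambda\le1/2$. Therefore $K\le8$.

*Part 2: general $A$.* Apply Lemma 1 with $T=A^{1/2}x$. Given $\Omega$, the law has the form (2) with $A=0$, so Corollary 9 gives $\operatorname{Cov}(T\mid\Omega)\preceq\rho I$. Part 1 and (F1) give the constant $K'=8/(1-\rho)$.

*Part 3: mixing.* By convexity of entropy and (F1), each Gibbs step multiplies the relative entropy to $\mu$ by at most $1-1/(K'n)$. We combine this with a standard warm-start argument, used for instance by Wang (2026).

After $T_0=\lceil n\log(2n/\eta)\rceil$ steps, every coordinate has been updated, except with probability at most $\eta/2$. Fix an update sequence with this property. The exponent in (2) has oscillation at most $n^2$, because $\|A\|\le1$ and $\|P\|\le\operatorname{tr}P\le n$. So each update has density at most $e^{n^2}$ with respect to the corresponding prior. The law at time $T_0$ is therefore at most
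$$e^{T_0n^2}\prod_i\pi_i\le e^{(T_0+1)n^2}\mu.$$
By Pinsker's inequality, another $\lceil K'n\log(2(T_0+1)n^2/\eta^2)\rceil$ steps bring it within distance $\eta/2$ of $\mu$. ∎

## Appendix D. Proofs of Sec. 3.4

**Proof of Lemma 12.** Let $a=\lambda/2$ and $q=e^{-\pi^2/2a}$. Fix a rational $\beta\in[\gamma q/18,\gamma q/9]$. Let $M$ and $k$ be the least odd integers with $M\ge2/(a\beta\gamma)$ and $k\ge2/(\beta\gamma)$.

Give each vertex $v$ a set of $k$ control spins with average $y_v$. Give it also $k^2$ groups of $M$ further spins, with sums $z_{v,1},\dots,z_{v,k^2}$. Define $P$ by
$$x^TPx=a\sum_v\sum_{j=1}^{k^2}(z_{v,j}-y_v)^2+\beta k^2\sum_{uv\in E}(y_u+y_v)^2.$$
The diagonal entries are $a$ or $a+3\beta$, and both are at most $\lambda$. By Cauchy–Schwarz,
$$\|P\|\le\max\{2aM,\ (2a+6\beta)k\}\le e^{C/\lambda}.$$

Let $p_j$ be the law of a sum of $M$ fair signs, and put
$$R(y)=\sum_{j\text{ odd}}p_j\,e^{-a(j-y)^2/2},\qquad\Theta(y)=\sum_{j\text{ odd}}e^{-a(j-y)^2/2}.$$
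Poisson summation gives $\Theta(y)\propto1+2\sum_{l\ge1}q^{l^2}\cos(\pi l(1-y))$. So $\Theta$ is maximal at $1$, where this series is at most 2. Using $1-\cos\pi d\ge2d^2$ on $[0,1]$, we obtain, for $|y|\le1$,
$$R(y)\le p_1\Theta(y)\le p_1\Theta(1)\big(1-2q(1-|y|)^2\big).$$

From $p_{j+2}/p_j=(M-j)/(M+j+2)$ we get $p_j/p_1\ge1-(j^2-1)/(2M)$ for all odd $j$. The weights $e^{-a(j-1)^2/2}/\Theta(1)$ are symmetric about 1, and their variance is at most $1/a$ because $\Theta''(1)\le0$. Hence $R(1)\ge p_1\Theta(1)(1-1/(2aM))$, and
$$\log\frac{R(y)}{R(1)}\le-2q(1-|y|)^2+\frac1{aM}\qquad(|y|\le1).$$

After summing out the groups, a configuration of control spins has weight proportional to $e^{k^2F(y)}$, where
$$F(y)=\sum_v\log\frac{R(y_v)}{R(1)}-\frac\beta2\sum_{uv\in E}(y_u+y_v)^2.$$
Let $N(y)$ be the number of edges not cut by $\operatorname{sign}(y)$, and let $N^*$ be its minimum. Put $d_v=1-|y_v|$. On an uncut edge, $(y_u+y_v)^2\ge4-4d_u-4d_v$. Therefore
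$$F(y)\le-2\beta N(y)+\sum_v\big(6\beta d_v-2qd_v^2\big)+\frac m{aM}\le-2\beta N(y)+\beta\gamma m.$$
A maximum cut $y\in\{\pm1\}^m$ has $F(y)=-2\beta N^*$. There are $2^{mk}$ control configurations, so
$$\mathbb P\big(N(y)\ge N^*+\gamma m\big)\le2^{mk}e^{-k^2\beta\gamma m}\le e^{-m}.\qquad∎$$

**Proof of Theorem 13.** (a) Apply Lemma 12 to the bipartite graphs in (F4). Let $\sigma^*\in\{\pm1\}^m$ be the bipartition, which cuts every edge. Consider the overlap $O=\sigma^*\cdot\operatorname{sign}(y)$.

Since $m$ is even, $O$ is even. It changes by at most two in one Gibbs step, and it changes sign under $x\mapsto-x$. If $O=0$, the vertices that agree with $\sigma^*$ form one side of a bisection. The edges of this bisection are exactly those not cut by $\operatorname{sign}(y)$, and there are at least $\gamma m$ of them. Hence $\mu(O=0)\le e^{-m}$.

The sets $\{O>0\}$ and $\{O<0\}$ have equal mass, and every path between them visits $\{O=0\}$. The conductance bound gives a mixing time of at least $ce^m=e^{\Omega_\lambda(n)}$.

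(b) By Lemma 12, such a sampler would find a cut within $\gamma m$ of the maximum with probability at least $3/4-e^{-m}$. By (F4), this implies $\mathrm{NP}=\mathrm{RP}$. ∎
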